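# A Short Proof of Consistency for Change-Point Detection by Maximum Mean Discrepancy of Ordinal Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinn, Ghodsi and Keller (2012) showed that the Maximum Mean Discrepancy of ordinal pattern distributions has an explicit almost sure limit, and that its maximizer eventually equals the true change-point. We give a short, self-contained proof of the full result. A single two-sided counting function handles all time windows, including those affected by changes of calibration. The squared statistic is then written as one quadratic form whose weights sum to zero, and its limit factorizes in one line. The argument needs no feature space and no separate evaluation of kernel sums.

## 1 INTRODUCTION

Locating a change in the dynamics of a time series is a basic problem of statistics. If the measurement scale is unreliable, it is natural to use only the order relations between neighbouring values, called ordinal patterns (Bandt and Pompe, 2002). Sinn, Ghodsi and Keller (2012) record the pattern frequencies in consecutive windows and split the resulting sequence where the Maximum Mean Discrepancy (MMD) of Gretton et al. (2007) is largest. Their main result, Theorem 2, identifies the limit of this statistic and shows that the estimator is strongly consistent. It rests on their Theorem 1, which concerns the frequencies in one window.

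In this paper, we prove both theorems from the definitions, keeping their numbers. The main simplification is to work with the dissimilarity $1-k$ instead of the kernel $k$, and to group the windows by the *true* change-point instead of the candidate split. In the limit, only pairs of windows on opposite sides of the change contribute. They all have the same dissimilarity, so the double sum becomes a product.

The ingredients are classical. Passing from kernels to dissimilarities is the link between MMD and energy distance (Sejdinovic et al., 2013). Differences of partial sums and tent-shaped profiles are familiar from cumulative sum methods (Brodsky and Darkhovsky, 1993). Our contribution is the short proof obtained by combining them.

Section 2 introduces the model and treats the pattern frequencies. Section 3 proves the main theorem, draws a consequence for the bias-corrected statistic and compares the proof with earlier arguments. Conclusions follow in Section 4.

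## 2 OUTLINE OF THE SETTING

Let $\mathbf X=(X_t)_{t\in\mathbb Z}$ be a real-valued process with increments $Y_t:=X_t-X_{t-1}$, and let $\mathbb N=\{1,2,\ldots\}$. Sinn et al. (2012) make two assumptions:

(A1) Every finite-dimensional distribution of $(Y_t)$ has a Lebesgue density.

(A2) Each of the sequences $(Y_0,Y_{-1},\ldots)$ and $(Y_1,Y_2,\ldots)$ is strictly stationary and ergodic.

Here *ergodic* means that every shift-invariant Borel set of sequences has probability 0 or 1. We will need only (A2).

Applying a fixed Borel function to the sliding blocks of a stationary ergodic sequence gives another such sequence. Indeed, this operation commutes with the shift, so it preserves stationarity and pulls invariant sets back to invariant sets.

### 2.1 ORDINAL PATTERNS

Fix $d\in\mathbb N$. The *ordinal pattern* of $(x_0,\ldots,x_d)$ is the permutation $(r_0,\ldots,r_d)$ of $\{0,\ldots,d\}$ such that $x_{r_0}\ge\ldots\ge x_{r_d}$, with $r_i>r_{i+1}$ whenever $x_{r_i}=x_{r_{i+1}}$. It does not change if one strictly increasing map is applied to all entries.

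Let $\mathbf e_s\in\mathbb R^{(d+1)!}$ be the standard basis vector indicating the pattern of $(X_s,X_{s-1},\ldots,X_{s-d})$. Subtracting $X_s$ from all entries shows that $\mathbf e_s$ is a fixed Borel function of $(Y_s,\ldots,Y_{s-d+1})$. Hence $(\mathbf e_0,\mathbf e_{-1},\ldots)$ and $(\mathbf e_d,\mathbf e_{d+1},\ldots)$ are stationary and ergodic. Their means

$$\mathbf p_-:=\mathbb E\,\mathbf e_0,\qquad \mathbf p_+:=\mathbb E\,\mathbf e_d$$

are the pattern distributions before and after the change.

### 2.2 ERGODIC AVERAGES

The only probabilistic input is Birkhoff's theorem for bounded sequences, which the original proof quotes. To leave nothing hidden, we include the standard argument from Katok and Hasselblatt (1995, Section 4.1), which is close to that of Garsia (1965). Readers who know the theorem may skip it.

**Lemma (Birkhoff, 1931)** *If $(\xi_s)_{s\ge1}$ is bounded, stationary and ergodic, and $S_u:=\xi_1+\ldots+\xi_u$, then $S_u/u\to\mathbb E\,\xi_1$ almost surely.*

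*Proof.* It suffices to show that $\mathbb E\,\xi_1<0$ implies $\sup_uS_u<\infty$ almost surely, since this can be applied to $\pm(\xi_s-\mathbb E\,\xi_1)-\varepsilon$ for $\varepsilon=1,\frac12,\frac13,\ldots$

Let $M_u:=\max\{0,S_1,\ldots,S_u\}$, and define $M_u'$ likewise from $(\xi_2,\xi_3,\ldots)$. Then $M_{u+1}=\max\{0,\xi_1+M_u'\}$, so stationarity gives

$$\mathbb E\max\{-M_u',\xi_1\}=\mathbb E\,M_{u+1}-\mathbb E\,M_u\ge0.$$

If the invariant event $\{\sup_uS_u=\infty\}$ is not null, it has probability 1. Then $M_u'\to\infty$ almost surely, and bounded convergence gives $\mathbb E\,\xi_1\ge0$. □

### 2.3 EMPIRICAL PATTERN FREQUENCIES

The empirical pattern distribution in window $t\in\mathbb Z$ of size $w\in\mathbb N$ is

$$\hat{\mathbf p}(w,t):=\frac1w\sum_{s=wt+1}^{wt+w}\mathbf e_s .$$

A *distorted* version of $\mathbf X$ is a process given by $\tilde X_s=h_j(X_s)$ for $s\in(t_{j-1},t_j]$. Here each $h_j:\mathbb R\to\mathbb R$ is strictly increasing, and $(t_j)_{j\in\mathbb Z}$ is an increasing sequence of integers with $\sharp\{j:|t_j|\le u\}=o(u)$ as $u\to\infty$.

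**Theorem 1** *Under* (A2)*, almost surely, for every $t\in\mathbb Z$,*

$$\lim_{w\to\infty}\hat{\mathbf p}(w,t)=\begin{cases}\mathbf p_-&\text{if }t<0,\\ \mathbf p_+&\text{if }t\ge0.\end{cases}$$

*The limits are the same if the frequencies are computed from a distorted version of $\mathbf X$.*

*Proof.* Let $\tilde{\mathbf e}_s$ indicate the observed pattern at time $s$, distorted or not. It equals $\mathbf e_s$ unless $t_j<s\le t_j+d$ for some $j$, so there are only $o(u)$ exceptions with $|s|\le u$.

Define the cumulative count on $\mathbb Z$ by $\mathbf C(0)=0$ and $\mathbf C(s)-\mathbf C(s-1)=\tilde{\mathbf e}_s$. Apply the lemma to the coordinates of $(\mathbf e_0,\mathbf e_{-1},\ldots)$ and $(\mathbf e_d,\mathbf e_{d+1},\ldots)$. The exceptions and the times $0<s<d$ contribute $o(|u|)$ to $\mathbf C(u)$, so almost surely

$$\mathbf C(u)=u\,\mathbf p_\pm+o(|u|)\qquad\text{as }u\to\pm\infty .$$

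The endpoints $wt$ and $wt+w$ are both nonnegative if $t\ge0$ and both nonpositive if $t<0$. With the corresponding sign,

$$\hat{\mathbf p}(w,t)=\frac{\mathbf C(wt+w)-\mathbf C(wt)}{w}\;\longrightarrow\;(t+1)\,\mathbf p_\pm-t\,\mathbf p_\pm=\mathbf p_\pm .\qquad\square$$

### 2.4 THE ESTIMATION PROBLEM

Suppose that $m\in\mathbb N$ windows are observed before the change and $n\in\mathbb N$ after it, with only $N:=m+n$ known. The task is to recover $(m,n)$ from

$$\mathbf z(w):=\big(\hat{\mathbf p}(w,-m),\ldots,\hat{\mathbf p}(w,n-1)\big).$$

By Theorem 1, almost surely,

$$\lim_{w\to\infty}\mathbf z(w)=(\underbrace{\mathbf p_-,\ldots,\mathbf p_-}_{m},\underbrace{\mathbf p_+,\ldots,\mathbf p_+}_{n}).\tag{1}$$

The rest of the argument is deterministic and takes place on the event (1).

## 3 MAXIMUM MEAN DISCREPANCY

Let $k(z,z'):=\exp(-\|z-z'\|^2/(2\sigma^2))$ with $\sigma^2>0$. A *split* is a pair $(m',n')\in\mathbb N^2$ with $m'+n'=N$. For $\mathbf z=(z_1,\ldots,z_N)$, the statistic is

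$$\mathrm{MMD}(\mathbf z,m',n'):=\left(\frac{\mathrm K_1}{m'm'}-\frac{2\,\mathrm K_2}{m'n'}+\frac{\mathrm K_3}{n'n'}\right)^{1/2},$$

where $\mathrm K_1$, $\mathrm K_2$ and $\mathrm K_3$ are the sums of $k(z_i,z_j)$ over $i,j\le m'$, over $i\le m'<j$, and over $i,j>m'$, respectively. We can now prove the main theorem.

**Theorem 2** *Under* (A2)*, almost surely, every split $(m',n')$ satisfies*

$$\lim_{w\to\infty}\mathrm{MMD}(\mathbf z(w),m',n')=\min\Big\{\frac m{m'},\frac n{n'}\Big\}\sqrt{2\,(1-k(\mathbf p_-,\mathbf p_+))}.$$

*If $\mathbf p_-\ne\mathbf p_+$, then almost surely $(m,n)$ is the unique maximizing split for all sufficiently large $w$. Both statements also hold for distorted versions of $\mathbf X$.*

*Proof.* Put $a_i:=1/m'$ for $i\le m'$ and $a_i:=-1/n'$ for $i>m'$, so that $\mathrm{MMD}^2=\sum_{i,j}a_ia_j\,k(z_i,z_j)$. The partial sums $a_1+\ldots+a_\ell$ rise linearly from 0 to 1 and fall linearly back to 0. They therefore form the tent $\min\{\ell/m',(N-\ell)/n'\}$. Taking $\ell=N$ and $\ell=m$ gives

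$$\sum_ia_i=0,\qquad \sum_{i\le m}a_i=-\sum_{j>m}a_j=\min\Big\{\frac m{m'},\frac n{n'}\Big\}=:A .$$

Now let $\mathbf z=\mathbf z(w)$. By (1), $1-k(z_i,z_j)$ tends to $\delta:=1-k(\mathbf p_-,\mathbf p_+)$ if exactly one of $i,j$ exceeds $m$, and to 0 otherwise. Since the weights sum to zero,

$$\mathrm{MMD}^2=-\sum_{i,j}a_ia_j\big(1-k(z_i,z_j)\big)\;\longrightarrow\;-2\delta\Big(\sum_{i\le m}a_i\Big)\Big(\sum_{j>m}a_j\Big)=2\delta A^2.\tag{2}$$

This is the limit formula. If $\mathbf p_-\neq\mathbf p_+$, then $\delta>0$. We have $A=1$ at $(m,n)$, while every other split has $m'>m$ or $n'>n$ and hence $A<1$. As there are finitely many splits, $(m,n)$ is eventually the unique maximizer. □

**Remark 1.** The computation (2) uses only that $k$ is continuous, symmetric and equal to 1 on the diagonal. Positive definiteness of the Gaussian kernel makes the square root in the definition of MMD real, but plays no part in the proof. With an absolute value under that root, Theorem 2 holds for every continuous symmetric $k$ with $k(z,z)=1$ and $k(z,z')<1$ for $z\ne z'$.

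**Remark 2.** The ergodic step cannot be avoided, because Theorem 2 implies Birkhoff's theorem for any stationary ergodic 0–1 sequence $(\xi_s)$. Take independent uniform variables $U_s$ on $(0,1)$, independent of $(\xi_s)$. Set $Y_s=-U_s$ for $s\le0$ and $Y_s=(2\xi_s-1)U_s$ for $s\ge1$. Then (A1) holds, and so does (A2), since the product of an ergodic and a mixing system is ergodic. For $d=m=n=1$ we get $\mathrm{MMD}^2=2-2\exp(-(S_w/w)^2/\sigma^2)$, and the limit formula says exactly that $S_w/w\to\mathbb E\,\xi_1$.

### 3.1 THE BIAS-CORRECTED STATISTIC

To counter a finite-sample preference for extreme splits, Sinn et al. (2012) also consider

$$\mathrm{CMMD}(\mathbf z,m',n'):=\mathrm{MMD}(\mathbf z,m',n')-\frac{N-1}{m'n'}\max_{(\tilde m,\tilde n)}\mathrm{MMD}(\mathbf z,\tilde m,\tilde n),$$

where the maximum runs over all splits. They remark that this correction destroys consistency. In the setting of Theorem 2, consistency is in fact preserved.

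**Corollary** *Under* (A2)*, if $\mathbf p_-\ne\mathbf p_+$, then almost surely $(m,n)$ is the unique maximizer of $\mathrm{CMMD}(\mathbf z(w),\cdot,\cdot)$ for all sufficiently large $w$.*

*Proof.* By Theorem 2, CMMD tends to $\sqrt{2\delta}\,c(m',n')$, where $c(m',n'):=\min\{m/m',n/n'\}-(N-1)/(m'n')$. If $m'>m$, then $n'<n$ and

$$c(m',n')=\frac1{m'}\Big(m-\frac{N-1}{n'}\Big)<\frac1{m'}\Big(m-\frac{N-1}{n}\Big)\le c(m,n).$$

The last step uses $mn-(N-1)=(m-1)(n-1)\ge0$. The case $n'>n$ is symmetric, and there are finitely many splits. □

### 3.2 RELATED WORK

The closest argument is the original one. For Theorem 1, Sinn et al. (2012) treat $t<0$, $t=0$, $t>0$ and the distorted process in turn. They apply the ergodic theorem directly to windows whose two endpoints move with $w$, which leaves a differencing step implicit. The count $\mathbf C$ supplies that step and covers the four cases together.

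For Theorem 2, they assume $m'\le m$, count the pairs of each type in $\mathrm K_1$, $\mathrm K_2$ and $\mathrm K_3$, combine the three limits and appeal to symmetry. (Their printed limit of $\mathrm K_3$ lacks a term $2n^2$, but the final formula is correct.) The tent and the identity (2) replace these steps. The cancellation takes place before the limit is taken, and no algebra remains afterwards.

The shape of the limit is well known for independent observations. Matteson and James (2014, equation (9) of the arXiv version) obtain the square of the same factor for the energy distance. Cheng et al. (2020, Theorem 5) and Ray Choudhury and Xie (2026, Proposition 4.1) give related factorizations for expected kernel statistics.

The shortest alternative we know represents MMD as a distance between means in a reproducing kernel Hilbert space, and evaluates the mixed mean for splits on either side of the change. Song (2026, Section 3.1) does this for the population profile. Once the Hilbert space is available, that calculation is also brief. However, it depends on positive definiteness and on the construction of a feature map, and in the present model it still requires Theorem 1. Our computation uses only finite sums of real numbers, and by Remark 1 it applies even when no feature map exists.

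## 4 CONCLUSIONS

We have proved the limit formula and the strong consistency of the ordinal MMD estimator, with or without changes of calibration, and without assumption (A1). Beyond the ergodic theorem, two observations suffice: a window count is a difference of two cumulative counts, and a zero-sum quadratic form factorizes on a sequence with two values. The limit formula also shows that the bias-corrected estimator is strongly consistent.
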